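\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\lel}{\preccurlyeq}
\newcommand{\idif}{\mathbin{\dot-}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Set-optimization without convexity:\\ a mean value theorem and the Minty principle for infimizers}
\author{Claude}
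\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crespi and Schrage characterized infimizers of convex set-valued functions by a Minty variational inequality and asked how far convexity can be relaxed. We prove that, in finite-dimensional image spaces, their inequality is sufficient for a point to be an infimizer of any function that is lattice lower semicontinuous along segments. The scalarized inequality is not. In a Banach image space, this principle holds exactly when the dual of the ordering cone is finite-dimensional.

The proof rests on a multidirectional mean value theorem for lattice lower semicontinuous functions with nonempty closed convex values and compact convex sets of directions. We determine the exact range of this theorem. It holds for all such functions whose values lie in a given closed convex subset $H$ of a Banach space if and only if $H$ is weakly locally bounded and has the Radon--Nikod\'ym property.
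\end{abstract}

\section{Introduction}

Giannessi \cite{Gian} brought the Minty variational principle into vector optimization. In its scalar form the principle needs no convexity. If the Dini derivative of a lower semicontinuous function in the direction of $x_0$ is nonpositive at every point, then $x_0$ is a global minimizer (see \cite{CGR}). This follows from Diewert's mean value theorem \cite{Diewert}.

In set-optimization, as developed in \cite{HL}, the objective takes values in a complete lattice of closed convex sets, and one looks for infimizers, that is, sets of points on which the infimum is attained. Crespi and Schrage \cite{CS} used the lattice operations to define a Dini derivative and a Minty inequality. For convex, lattice lower semicontinuous functions they proved that this inequality characterizes one-point infimizers. They left open whether convexity can be relaxed.

Later work has approached nonconvex problems through scalarization. The principle of Crespi, Hamel and Schrage \cite{CHS} extends Diewert's theorem to improper functions and applies it to the scalarizations, on which the hypotheses are imposed. Weak minimizers are treated in a similar way in \cite{CRS}. However, lower semicontinuity of the scalarizations is more restrictive than lattice lower semicontinuity \cite{HS}. It already fails for a planar cone whose aperture varies continuously, and then the scalarized Minty inequality can be solved by the worst point of the problem (Example \ref{ex:all}(a)).

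We show that the set-valued inequality does not have this defect. Our central result is the mean value inequality
\[
\inf f[M]\idif f(x)\ \lel\ \sup_{y\in[x,M)}f'(y,M-x)
\]
for a compact convex set $M$ and a lattice lower semicontinuous function $f$ with nonempty values. It is a lattice counterpart of the multidirectional inequality of Clarke and Ledyaev \cite{CL}. In finite-dimensional image spaces it needs no further assumption. In a Banach space, it holds for all such functions with closed convex values in a closed convex set $H$ exactly when $H$ is weakly locally bounded and has the Radon--Nikod\'ym property (Theorems \ref{thm:mvt} and \ref{thm:char}). For bounded $H$, this characterizes the Radon--Nikod\'ym property.

As a consequence, we answer the question of \cite{CS} for one-point infimizers. For functions that are lattice lower semicontinuous along segments, the Minty inequality is sufficient without any convexity if and only if the dual of the ordering cone is finite-dimensional (Theorem \ref{thm:point}). For infimizers with more than one point, the inf-translation used in \cite{CS} no longer gives a sufficient condition. We replace it by an inequality for compact convex sets. Under the assumptions of the mean value theorem on a convex domain, this inequality and a semicontinuity condition at the set are sufficient (Theorem \ref{thm:set}).

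Section 2 collects the notation and the geometric tools. Section 3 contains the mean value theorem, the Minty principles and their converses. In Section 4 we turn to vector-valued problems.

\section{Preliminaries}

\subsection{Order and operations with sets}

Let $Z$ be a real Banach space with closed unit ball $B$. Let $C\neq Z$ be a closed convex cone, and $C^-=\{z^*\in Z^*\mid z^*\le0\text{ on }C\}$. The set
\[
\G=\G(Z,C)=\{A\subseteq Z\mid A=\cl\co(A+C)\}
\]
is a complete lattice for the order $A_1\lel A_2\Leftrightarrow A_1\supseteq A_2$. Infima are closed convex hulls of unions, and suprema are intersections. The residual and the limit inferior are
\[
A_1\idif A_2=\{z\in Z\mid A_2+z\subseteq A_1\},\qquad
\liminf_{s\downarrow0}A_s=\bigcap_{\delta>0}\cl\co\bigcup_{0<s<\delta}A_s.
\]
The support function of $A$ is denoted by $\sigma(\cdot|A)$.

For a nonempty closed convex set $A$, we write $0^+A$ for its recession cone and $\lin A=0^+A\cap(-0^+A)$ for its lineality space. Both increase with $A$, and both commute with intersections that are nonempty. The closed cone generated by $\{1\}\times A$ in $\R\times Z$ is
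\[
\widehat A=\{(\lambda,\lambda z)\mid\lambda>0,\ z\in A\}\cup(\{0\}\times0^+A).
\]

A closed convex set $H$ has the \emph{Radon--Nikod\'ym property} (RNP) if every uniformly bounded $H$-valued martingale with respect to finite $\sigma$-algebras converges almost surely. A \emph{slice} of a nonempty bounded set $D$ is a set
\[
D(z^*,\alpha)=\{z\in D\mid z^*(z)>\sigma(z^*|D)-\alpha\},\qquad\alpha>0.
\]
We use two classical results, for which see \cite[Chapters 2 and 3]{Bourgin}.
\begin{enumerate}
\item[(R1)] If $H$ fails the RNP, then it contains a nonempty, separable, closed, bounded, convex set whose slices have diameters bounded away from $0$.
\item[(R2)] (Phelps, Bourgain.) If $\Gamma$ is a nonempty closed bounded subset of a closed convex set with the RNP, then the functionals that strongly expose $\cl\co\Gamma$ are dense in the dual space. Each of them attains its maximum on $\Gamma$.
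\end{enumerate}

\begin{definition}
A nonempty closed convex set $H\subseteq Z$ is \emph{weakly locally bounded} if it has a nonempty, bounded, relatively weakly open subset. It is \emph{admissible} if it is weakly locally bounded and has the RNP.
\end{definition}

If $\dim Z<\infty$, then every nonempty closed convex set is admissible.

\begin{lemma}\label{lem:stable}
A nonempty closed convex set $H$ is weakly locally bounded if and only if there are $c>0$ and a continuous linear map $F:Z\to\R^n$ such that
\begin{equation}\label{eq:wlb}
\forall z\in H:\quad\|z\|\le c+|Fz|.
\end{equation}
If $H$ is admissible, then so are its nonempty closed convex subsets and the sets $H+[0,1]v$, $v\in Z$.
\end{lemma}

\begin{proof}
Clearly \eqref{eq:wlb} implies weak local boundedness. Conversely, suppose that $h\in H$ and $\{z\in H\mid|F(z-h)|\le1\}\subseteq h+cB$. For $z\in H$, this set contains $h+(z-h)/(1+|F(z-h)|)$. Hence $\|z-h\|\le c(1+|F(z-h)|)$, which gives \eqref{eq:wlb} after changing $c$ and rescaling $F$.

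In the second assertion, only the RNP of $H+[0,1]v$ needs an argument. Let $(z_n,\mathcal F_n)$ be a bounded martingale in this set, with $\mathcal F_n$ finite. Choose $\mathcal F_n$-measurable $\theta_n\in[0,1]$ with $z_n-\theta_nv\in H$, and let $\theta$ be the weak $L^2$-limit of a subsequence. For $j\ge n$ we have $z_n-E(\theta_j|\mathcal F_n)v\in H$. Thus $z_n-E(\theta|\mathcal F_n)v$ is a bounded martingale in $H$. It converges almost surely, and hence so does $z_n$.
\end{proof}

The next lemma says that a weakly locally bounded set is, modulo its lines, well-positioned in the sense of \cite{AET}. It is dual to the description of compactly epi-Lipschitzian convex sets in \cite{BLM}.

\begin{lemma}\label{lem:ell}
Let $H$ be weakly locally bounded and $L=\lin H$. Then $\dim L<\infty$. Moreover, there are a continuous linear projection $\pi:Z\to Z$ with kernel $L$ and a continuous affine function $\ell=\ell\circ\pi$ such that
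\[
\forall z\in H:\quad\ell(z)\ge1+\|\pi z\|.
\]
\end{lemma}

\begin{proof}
The map $F$ in \eqref{eq:wlb} is injective on $L$, so $\dim L<\infty$ and $\pi$ exists. Give $\R\times Z$ the norm $|\lambda|+\|z\|$, and let $B^*$ be the dual unit ball. On $\widehat H$ this norm is at most $q(\lambda,z)=(1+c)|\lambda|+|Fz|$. The set $V$ of linear functionals dominated by $q$ is bounded and finite-dimensional. Let $N$ be the negative dual cone of $\widehat H$, and $Y=N-N$.

The span of $Y\cap V$ has a finite basis of the form $a_i-b_i$ with $a_i,b_i\in N$. A large multiple $n_0$ of $\sum_i(a_i+b_i)$ therefore satisfies $n_0+(Y\cap V)\subseteq N$.

Let $y\in Y\cap B^*$. Since $y\le q$ on $\widehat H$, the sandwich theorem gives $v\in V$ with $y-v\in N$. Then $v\in Y$, and $n_0+y=(y-v)+(n_0+v)\in N$. Hence
\[
Y\cap B^*=(N-n_0)\cap B^*,
\]
and this set is weak$^*$ closed. By the Krein--\v Smulian theorem $Y$ is weak$^*$ closed, so it is the annihilator of $\widehat H\cap(-\widehat H)=\{0\}\times L$. Consequently, for $z\in H$,
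\[
-n_0(1,z)\ge\sup_{y\in Y\cap B^*}y(1,z)=1+\dist(z,L).
\]
It remains to put $\ell(z)=-\max\{1,\|\pi\|\}\,n_0(1,z)$.
\end{proof}

\subsection{Set-valued functions}

Let $X$ be a Hausdorff locally convex space and $f:X\to\G$. We write $\dom f=\{x\mid f(x)\ne\emptyset\}$ and $\inf f[M]=\cl\co\bigcup_{m\in M}f(m)$. Following \cite{HL}, a set $M$ is an \emph{infimizer} if $\inf f[M]=\inf f[X]$. The \emph{scalarizations} of $f$ are
\[
\varphi_{f,z^*}(x)=-\sigma(z^*|f(x)),\qquad z^*\in C^-\setminus\{0\}.
\]
They determine $f(x)$, and $-\sigma(z^*|\inf f[M])=\inf_{m\in M}\varphi_{f,z^*}(m)$.

\begin{definition}
Let $K$ be a topological space and $g:K\to\G$.
\begin{enumerate}[(a)]
\item $g$ is \emph{lattice l.s.c.} if $\bigcap_U\inf g[U]=g(k)$ for all $k\in K$, where $U$ runs through the neighborhoods of $k$.
\item $g$ is \emph{locally admissible} if all its values are nonempty and each $k\in K$ has a neighborhood $U$ for which $\inf g[U]$ is admissible.
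\end{enumerate}
A function has one of these properties \emph{on} a subset if its restriction to that subset has it.
\end{definition}

Condition (a) is the semicontinuity used in \cite{CS}. In control theory it is known as Cesari's property (Q) \cite{Cesari}. If $\dim Z<\infty$, condition (b) only says that the values are nonempty.

\begin{lemma}\label{lem:local}
Let $g:K\to\G$ be lattice l.s.c. and locally admissible, and let $k\in K$. Then $\widehat{g(k)}$ is the intersection of the cones $\widehat{\inf g[U]}$ over the neighborhoods $U$ of $k$. There is an open neighborhood $U$ of $k$ such that $\inf g[U]$ is admissible and
\[
\forall k'\in U:\quad\lin g(k')\subseteq\lin\inf g[U]=\lin g(k).
\]
\end{lemma}

\begin{proof}
As $g(k)\neq\emptyset$, we have $0^+g(k)=\bigcap_U0^+\inf g[U]$, which gives the first assertion. The spaces $\lin\inf g[U]$ decrease with $U$ and are eventually finite-dimensional. They are therefore eventually equal to their intersection $\lin g(k)$.
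\end{proof}

\subsection{Directional derivatives}

Since an infimizer is a set, we differentiate along a set of directions, as is done for scalar functions in \cite{CL}.

\begin{definition}
The derivative of $f:X\to\G$ at $x$ along a nonempty set $Q\subseteq X$ is
\[
f'(x,Q)=\liminf_{s\downarrow0}\frac1s\bigl(\inf f[x+sQ]\idif f(x)\bigr).
\]
\end{definition}

For $Q=\{u\}$ this is the derivative $f'(x,u)$ of \cite{CS}. If $x\notin\dom f$, then $f'(x,Q)=Z$. If $f'(x,Q)\ne\emptyset$, then $\inf f[x+sQ]$ contains a translate of $f(x)$ for arbitrarily small $s>0$.

For an extended real-valued function we put $\varphi'(x,u)=\liminf_{s\downarrow0}\frac1s(\varphi(x+su)\idif\varphi(x))$, where $\alpha\idif\beta=\inf\{r\in\R\mid\alpha\le\beta+r\}$.

\section{Main Results}

The scalar mean value theorem is proved by locating an extremum. Here a maximizing sequence may escape to infinity, and a set containing lines has no coercive affine function. We deal with the first difficulty by a projective transformation and with the second by induction on the dimension of the lineality space.

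\begin{lemma}\label{lem:max}
Let $\Delta\subseteq[0,T]\times X$ be compact, and let $g:\Delta\to\G$ be lattice l.s.c. with nonempty values. Suppose that $H=\inf g[\Delta]$ is admissible. Put $L=\lin H$ and $G(t)=\inf\{g(t,y)\mid(t,y)\in\Delta\}$. Assume that $G(T)+L=G(T)\ne\emptyset$ and that each $k=(t,y)\in\Delta$ satisfies one of the following conditions.
\begin{enumerate}[(a)]
\item $\lin g(k)=L$, and either $t=T$ or $0\in\liminf_{r\downarrow0}\frac1r(G(t+r)\idif g(k))$.
\item There is $\eta>0$ such that $g(t',y')\subseteq G(\min\{t'+\eta,T\})$ for all $(t',y')\in\Delta$ near $k$.
\end{enumerate}
Then $H=G(T)$.
\end{lemma}

\begin{proof}
Translating all values by the same vector, we may assume $0\in H$. Take $\ell$ and $\pi$ from Lemma \ref{lem:ell}, and define
\[
Jz=\frac{(1,\pi z)}{\ell(z)}\quad(z\in H),\qquad
\Gamma=\cl\{(t,Jz)\mid(t,y)\in\Delta,\ z\in g(t,y)\}.
\]
Since $\pi H\subseteq H$, the set $\Gamma$ lies in $[0,T]\times[0,1]\times(H\cap B)$, which has the RNP. For a continuous affine function $a$ on $Z$, let $\hat a$ be the linear functional on $\R\times Z$ with $\hat a(1,z)=a(z)$. Note that $\hat\ell(Jz)=1$.

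Suppose that some value of $g$ contains a point $z_0\notin G(T)$. Choose a continuous affine function $a$ with $a\le0$ on $G(T)$ and $a(z_0)>(T+1)\ell(z_0)$. It is constant along $L$, so $\hat a(Jz)=a(z)/\ell(z)$. The functional $(t,p)\mapsto t+\hat a(p)$ exceeds $T+1$ at a point of $\Gamma$ and is at most $T$ on the bounded set $[0,T]\times J(G(T))$.

Perturb this functional by (R2) and normalize the coefficient of $t$. We obtain a continuous affine function $b=b\circ\pi$ such that $t+\hat b(p)$ attains its maximum $\mu$ on $\Gamma$ at a point $(t^*,p^*)$, and such that $\rho=b/\ell$ satisfies
\begin{equation}\label{eq:gap}
T+\sup_{z\in G(T)}\rho(z)<\mu.
\end{equation}
The sublevel sets of $\rho$ in $H$ are closed and convex. Therefore
\begin{equation}\label{eq:slice}
\rho\le\mu-t\quad\text{on }G(t),\qquad t\in[0,T].
\end{equation}
Choose $k_n=(t_n,y_n)\in\Delta$ and $z_n\in g(k_n)$ with $(t_n,Jz_n)\to(t^*,p^*)$. Let $k^*=(t^*,y^*)$ be a cluster point of $(k_n)$.

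If $k^*$ satisfies (b), then for infinitely many $n$ the number $t_n+\rho(z_n)$ is at most $\mu-\eta$ or at most the left-hand side of \eqref{eq:gap}. This is impossible, since $t_n+\rho(z_n)\to\mu$.

Hence $k^*$ satisfies (a). For each neighborhood $U$ of $k^*$, the set $\inf g[U]$ contains $g(k^*)$ and is therefore invariant under $L$. Thus it contains $\pi z_n$ for infinitely many $n$, and $p^*\in\widehat{\inf g[U]}$. By Lemma \ref{lem:local},
\[
p^*=(\lambda,\zeta)\in\widehat{g(k^*)}.
\]
Put $\kappa=\hat b(p^*)=\mu-t^*$, and recall that $\hat\ell(p^*)=1$. If $t^*=T$, then $p^*\in\widehat{G(T)}$ gives $\kappa\le\sup_{G(T)}\rho$, contrary to \eqref{eq:gap}. So $t^*<T$.

Let $0<r\le T-t^*$ and $v\in\frac1r(G(t^*+r)\idif g(k^*))$. Such pairs exist by (a). By \eqref{eq:slice}, the affine function $c=b-\kappa\ell$ satisfies
\[
c\le-r\ell\le-r\quad\text{on }G(t^*+r),\qquad\text{while}\quad\hat c(p^*)=0.
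\]
If $\lambda=0$, then $\zeta\in0^+g(k^*)\subseteq0^+G(t^*+r)$, whence $0=\hat c(p^*)\le-r\hat\ell(p^*)=-r$. Thus $\lambda>0$. The point $\bar z=\zeta/\lambda$ belongs to $g(k^*)$, and we have $c(\bar z)=0$ and $c(\bar z+rv)\le-r$. So the linear part of $c$ is at most $-1$ at $v$. This holds for all such $r$ and $v$, contradicting (a).
\end{proof}

\begin{proposition}\label{prop:prop}
Let $K\subseteq[0,T]\times X$ be compact, and let $Q\subseteq X$ be nonempty, compact and convex. Put $K(k,s)=K\cap(k+s(\{1\}\times Q))$. Let $g:K\to\G$ be lattice l.s.c. and locally admissible, and suppose that
\begin{equation}\label{eq:tangent}
0\in\liminf_{r\downarrow0}\frac1r\bigl(\inf g[K(k,r)]\idif g(k)\bigr)
\end{equation}
for all $k=(t,y)\in K$ with $t<T$. Then $g(k)\subseteq\inf g[K(k,s)]$ for all $k=(t,y)\in K$ and $0\le s\le T-t$.
\end{proposition}

\begin{proof}
Call a pair $(k,s)$ \emph{good} if the conclusion holds for it, and call the compact set $\Delta(k,s)=\bigcup_{0\le r\le s}K(k,r)$ its \emph{funnel}. Since $Q$ is convex, $K(k',s')\subseteq K(k,s+s')$ whenever $k'\in K(k,s)$. Hence good pairs can be concatenated: if $(k,s)$ is good, and $(k',s')$ is good for all $k'\in K(k,s)$, then $(k,s+s')$ is good.

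We prove by induction on $d$ that a pair is good if $\dim\lin g\le d$ on its funnel. This suffices, because $\dim\lin g$ is bounded on $K$ by Lemma \ref{lem:local} and compactness. For $d=-1$ the assertion is vacuous.

Let $d\ge0$, and consider a funnel $\Delta_0$ on which $\dim\lin g\le d$. Cover it by the neighborhoods that Lemma \ref{lem:local} assigns to its points. As $\Delta_0$ and $Q$ are compact, there is $\eta_0>0$ such that each funnel $\Delta(k,s)$ with $k\in\Delta_0$ and $s\le\eta_0$ lies in one of these neighborhoods. By concatenation, it is enough to treat a funnel $\Delta=\Delta(k,s)$ for which $H=\inf g[\Delta]$ is admissible and $L=\lin H$ has dimension at most $d$. Let $k=(t,y)$ and $T'=t+s$, and define $G$ as in Lemma \ref{lem:max}, so that $G(T')=\inf g[K(k,s)]$.

The set $\Sigma=\{k'\in\Delta\mid\dim\lin g(k')=d\}$ is closed by Lemma \ref{lem:local}. If it is empty, the induction hypothesis applies. Otherwise $\lin g=L$ on $\Sigma$, and we verify the assumptions of Lemma \ref{lem:max} with $T'$ in place of $T$.

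Points of $\Sigma$ satisfy (a) by \eqref{eq:tangent}. A point of $\Delta\setminus\Sigma$ has a neighborhood on which $\dim\lin g<d$. All sufficiently short funnels starting near the point stay in this neighborhood, so the induction hypothesis gives (b).

Finally, choose $k'=(t',y')\in\Sigma$ with $t'$ maximal. If $t'=T'$, then $g(k')\subseteq G(T')$. If $t'<T'$, then \eqref{eq:tangent} gives $r\in(0,T'-t']$ and $w\in Z$ with $g(k')+w\subseteq\inf g[K(k',r)]$. The funnels that start in $K(k',r)$ and end at time $T'$ miss $\Sigma$. By the induction hypothesis, $g(k')+w\subseteq G(T')$. In both cases $G(T')+L=G(T')\neq\emptyset$.

Lemma \ref{lem:max} now yields $g(k)\subseteq H=G(T')$.
\end{proof}

For a nonempty convex set $M$, write $[x,M]=\co(\{x\}\cup M)$ and $[x,M)=x+[0,1)(M-x)$.

\begin{theorem}[Mean value theorem]\label{thm:mvt}
Let $M\subseteq X$ be nonempty, compact and convex, and let $x\in X$. If $f:X\to\G$ is lattice l.s.c. and locally admissible on $[x,M]$, then
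\begin{equation}\label{eq:mvt}\tag{MV}
\inf f[M]\idif f(x)\ \lel\ \sup_{y\in[x,M)}f'(y,M-x).
\end{equation}
\end{theorem}

\begin{proof}
Let $v\in f'(y,M-x)$ for all $y\in[x,M)$. We must show that $f(x)+v\subseteq\inf f[M]$. Put
\[
Q=M-x,\qquad K=\{(t,y)\mid0\le t\le1,\ y\in x+tQ\},\qquad g(t,y)=f(y)-tv.
\]
For a neighborhood $U$ of $y$ in $[x,M]$ and $\delta>0$, the values of $g$ near $(t,y)$ lie in the closed convex set $\inf f[U]-[t-\delta,t+\delta]v$. Hence $g$ is locally admissible by Lemma \ref{lem:stable}. Intersecting first over $\delta$ and then over $U$ shows that $g$ is lattice l.s.c.

For $k=(t,y)\in K$ and $0<r\le1-t$,
\[
\frac1r\bigl(\inf g[K(k,r)]\idif g(k)\bigr)=\frac1r\bigl(\inf f[y+rQ]\idif f(y)\bigr)-v.
\]
Thus \eqref{eq:tangent} holds with $T=1$. Proposition \ref{prop:prop}, applied at $k=(0,x)$ with $s=1$, gives $f(x)\subseteq\inf f[M]-v$.
\end{proof}

We now pass to variational inequalities.

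\begin{definition}
A nonempty set $M\subseteq X$ solves the \emph{set-valued Minty inequality} for $f:X\to\G$ if
\begin{equation}\label{eq:MVI}\tag{MVI}
\forall x\in X:\quad0\in f'(x,M-x).
\end{equation}
The function $f$ is \emph{radially lattice l.s.c. at $M$} if
\[
\forall x\in X:\quad\inf f[M]\lel\liminf_{t\uparrow1}\,\inf f[(1-t)x+tM].
\]
\end{definition}

For $M=\{x_0\}$ these are the strict set-valued Minty inequality of \cite{CS} and the semicontinuity condition that accompanies it there.

\begin{theorem}\label{thm:set}
Let $f:X\to\G$ have a convex domain, on which it is lattice l.s.c. and locally admissible. Let $M\subseteq\dom f$ be nonempty, compact and convex.
\begin{enumerate}[(a)]
\item $M$ solves \eqref{eq:MVI} if and only if
\begin{equation}\label{eq:decr}
\forall x\in X,\ \forall t\in[0,1):\quad\inf f[(1-t)x+tM]\lel f(x).
\end{equation}
\item Let $M$ solve \eqref{eq:MVI}. Then $M$ is an infimizer if and only if $f$ is radially lattice l.s.c. at $M$. This is always the case if $\inf f[X]$ is admissible and contains no line.
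\item If $M$ is an infimizer and the scalarizations of $f$ are quasiconvex, then $M$ solves \eqref{eq:MVI}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Under \eqref{eq:decr}, all difference quotients with $s<1$ contain $0$. Conversely, let $M$ solve \eqref{eq:MVI}, and fix $x\in\dom f$ and $T\in(0,1)$. Put
\[
K=\{(t,y)\mid0\le t\le T,\ y\in(1-t)x+tM\},\qquad g(t,y)=f(y),
\]
and $Q=(1-T)^{-1}([x,M]-[x,M])$. Let $k=(t,y)\in K$, $0<r\le T-t$ and $s=r/(1-t)$. By convexity of $M$, the set $\{t+r\}\times(y+s(M-y))$ lies in $K$, and hence in $K(k,r)$. Therefore $0\in f'(y,M-y)$ implies \eqref{eq:tangent}. Proposition \ref{prop:prop} gives $f(x)\subseteq\inf f[(1-T)x+TM]$.

(b) If $f$ is radially lattice l.s.c. at $M$, let $t\uparrow1$ in \eqref{eq:decr} to obtain $\inf f[M]\lel f(x)$. If $M$ is an infimizer, then $\inf f[M]$ contains all values of $f$, and the semicontinuity is immediate. If $\inf f[X]$ is admissible and contains no line, take $K$ and $g$ as above, but with $T=1$. Lemma \ref{lem:max} applies to $\Delta=K$, with $L=\{0\}$ and with its condition (a) at every point. It gives $f(x)\subseteq\inf f[M]$.

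(c) For each scalarization $\varphi$ we have $\inf_M\varphi\le\varphi(x)$, and so
\[
\inf_{m\in M}\varphi((1-t)x+tm)\le\inf_{m\in M}\max\{\varphi(x),\varphi(m)\}=\varphi(x).
\]
This is \eqref{eq:decr}.
\end{proof}

For a single point, the assumption on the domain can be removed as well, and we can identify the ordering cones for which the principle holds.

\begin{theorem}\label{thm:point}
The following are equivalent.
\begin{enumerate}[(a)]
\item The span of $C^-$ is finite-dimensional.
\item For every $X$, every $x_0\in X$ and every $f:X\to\G(Z,C)$ that is lattice l.s.c. on each segment $[x,x_0]$: if $\{x_0\}$ solves \eqref{eq:MVI}, then $f(x_0)=\inf f[X]$.
\end{enumerate}
If (a) fails, then (b) fails for a lattice l.s.c. function with $X=\dom f=\R$.
\end{theorem}

\begin{proof}
Assume (a). All elements of $\G$ are invariant under $C\cap(-C)$, which has finite codimension. Passing to the quotient, we may assume $\dim Z<\infty$. Fix $x$ and let $g(t)=f(x+t(x_0-x))$ on $[0,1]$. Then $g$ is lattice l.s.c. and $0\in g'(t,1)$ for $t<1$. We must show that $g(0)\subseteq g(1)$.

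Call $\tau$ a \emph{gap point} if $g(\tau)=\emptyset$ and $\tau$ is a limit from the left of points of $\dom g$. We claim:
\begin{equation}\label{eq:nogap}
\text{if $[a,b]\subseteq[0,1]$ contains no gap point, then }g(a)\subseteq g(b).
\end{equation}
Indeed, suppose $g(a)\ne\emptyset$ and $b'\in[a,b]$. The number $c=\sup(\dom g\cap[a,b'])$ is not a gap point, so it belongs to $\dom g$. If $c<b'$, then $g'(c,1)\ne\emptyset$ produces points of $\dom g$ in $(c,b')$. Hence $c=b'$. Thus $[a,b]\subseteq\dom g$, and Theorem \ref{thm:mvt} proves \eqref{eq:nogap}.

It remains to exclude gap points. For $t\in\cl\dom g$, put $H_\delta(t)=\inf\{g(t')\mid|t'-t|\le\delta\}$, and let $L(t)$ be the common value of $\lin H_\delta(t)$ for small $\delta>0$. Then $L(t')\subseteq L(t)$ for $t'\in\cl\dom g$ near $t$.

Suppose that gap points exist, and choose one, $\tau$, for which $L=L(\tau)$ has least dimension. Choose $\delta$ with $\lin H_\delta(\tau)=L$, take $\ell$ and $\pi$ for this set from Lemma \ref{lem:ell}, and fix $a\in\dom g\cap(\tau-\delta,\tau)$. The number
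\[
\mu=\inf\{\ell(z)-t\mid t\in[a,\tau],\ z\in g(t)\}
\]
is finite, and there is a minimizing sequence with $t_n\to t^*$ and $\pi z_n\to\bar z$. We have $L(t^*)\subseteq L$.

If $L(t^*)=L$, then each $H_{\delta'}(t^*)$ contains $\pi z_n$ for large $n$. Hence $\bar z\in g(t^*)$, so that $t^*<\tau$, and $\ell(\bar z)-t^*=\mu$. For $0<r\le\tau-t^*$ and $v\in\frac1r(g(t^*+r)\idif g(t^*))$ we get $\ell(\bar z+rv)\ge\ell(\bar z)+r$. The linear part of $\ell$ is thus at least $1$ on $g'(t^*,1)$, a contradiction.

If $L(t^*)\neq L$, then $t^*<\tau$. By the choice of $\tau$, there is $\eta\in(0,\tau-t^*)$ such that $[t^*-\eta,t^*+\eta]$ contains no gap point. By \eqref{eq:nogap}, $z_n\in g(t^*+\eta)$ for large $n$. This gives $\mu\le\mu-\eta$, again a contradiction. So (b) holds.

\smallskip
Now assume that (a) fails. Choose linearly independent functionals $\zeta_1,\zeta_2,\dots\in-C^-$ of norm one, and put
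\[
D_n=\{z\mid\zeta_j(z)\ge0\text{ for }j\le n\},\qquad D=\bigcap_nD_n\supseteq C.
\]
Consider the tree of finite sequences $\omega$ of positive integers, with root $o$. Assign to its nodes nondegenerate compact intervals $I_\omega$, with left end points $t_\omega$, as follows. Let $I_o=[0,\frac12]$. The intervals of the children of $\omega$ are pairwise disjoint, lie in $I_\omega\setminus\{t_\omega\}$ and converge to $t_\omega$. Then $I_\omega$ has a neighborhood in which the only points $t_{\omega'}$ are those of $\omega$ and its descendants.

Group the children of each node into consecutive pairs. Number all these pairs by $i=1,2,\dots$, so that the pair containing a node precedes the pairs of its children. We define polytopes $P_\omega$ recursively. Let $P_o=[0,z_0]$, where $\zeta_1(z_0)<0$. If the $i$-th pair $\{\omega^+,\omega^-\}$ has parent $\omega$, put $R=\max\{\|z\|\mid z\in P_\omega\}$ and choose $w_i\in Z$ with
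\[
\zeta_j(w_i)=0\quad(j<2i),\qquad\zeta_{2i}(w_i)=-\zeta_{2i+1}(w_i)=(i+1)R.
\]
Set $P_{\omega^\pm}=\co(\{0\}\cup(P_\omega\pm w_i))$. Finally, define $f(t_\omega)=P_\omega+D$, and $f(t)=D$ for all other $t\in\R$.

The point $x_0=1$ solves \eqref{eq:MVI}. At points where $f=D$ this is clear, since all values contain $D$. At $t_\omega$, there are difference quotients with arbitrarily small steps that contain positive multiples of $w_i$ and of $-w_i$, for the same $i$. However, $z_0\in f(0)\setminus f(1)$, so $f(1)\ne\inf f[\R]$.

We check that $f$ is lattice l.s.c. at each $t$. First let $t=t_\omega$ and fix $n$. For all but finitely many children of $\omega$, every vector $\pm w_i$ used for that child or its descendants lies in $D_n$. Hence all values near $t$ lie in the closed convex set $P_\omega+D_n$. By compactness of $P_\omega$, these sets intersect in $f(t)$.

Next let $t$ belong to $I_\omega$ for all $\omega$ along an infinite branch. Suppose that such a node $\omega$ lies in the $i$-th pair, and let $j'=2i$ or $j'=2i+1$ according to its sign. The closed convex cone
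\[
E_\omega=\{z\mid i\zeta_j(z)+\zeta_{j'}(z)\ge0\text{ for all }j<2i\}
\]
contains $P_\omega$, by the choice of $w_i$. It also contains $D$ and all $\pm w_{i'}$ with $i'>i$. Hence it contains all values near $t$. A point $z$ lying in all these cones satisfies $\zeta_j(z)\ge-\|z\|/i$ for arbitrarily large $i$. Thus $z\in D=f(t)$.

Near any other point, $f$ is constant.
\end{proof}

We next show that admissibility is exactly the condition that the mean value theorem requires. The choice $C=\{0\}$ allows all closed convex sets as values. The construction of a martingale from slices in the last part of the proof follows a classical pattern, see \cite{Bourgin,HM}.

\begin{theorem}\label{thm:char}
Let $C=\{0\}$, and let $H\subseteq Z$ be nonempty, closed and convex. Let $\mathcal F_H$ be the class of all lattice l.s.c. functions $f:X\to\G$, with $X$ arbitrary, whose values are nonempty subsets of $H$. The following are equivalent.
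\begin{enumerate}[(a)]
\item $H$ is weakly locally bounded and has the RNP.
\item \eqref{eq:mvt} holds for all $f\in\mathcal F_H$, all $x$ and all nonempty compact convex $M$.
\item For all $f\in\mathcal F_H$, every compact convex solution $M$ of \eqref{eq:MVI} at which $f$ is radially lattice l.s.c. is an infimizer.
\item Consider a finitely branching tree with root $o$ and without terminal nodes. Let its nodes carry closed convex sets $A_\omega\subseteq H$ with a common point, each being the infimum of the sets at its children. Then
\[
A_o=\inf_\beta A_\beta,\qquad\text{where }A_\beta=\bigcap_{\omega\in\beta}A_\omega
\]
and $\beta$ runs through the infinite branches.
\end{enumerate}
If (a) fails, then (b) and (c) fail with $X=\R^2$ and $M$ a segment.
\end{theorem}

\begin{proof}
Theorems \ref{thm:mvt} and \ref{thm:set} show that (a) implies (b) and (c).

\smallskip
\emph{Each of (b) and (c) implies (d).} Let $p$ be the common point. We may duplicate subtrees and insert intermediate nodes that carry the infimum of a group of siblings. So we may assume that the tree consists of the finite $0$--$1$ sequences. For $\omega$ of length $n$ and a branch $\beta$, put
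\[
v_\omega=\Bigl(1-3^{-n},\ \sum_{i\le n}2\omega_i3^{-i}\Bigr)\in\R^2,\qquad y_\beta=\sum_{i\ge1}2\beta_i3^{-i}.
\]
The edges from $v_\omega$ to its children have directions $(1,0)$ and $(1,1)$. They and all subsequent edges lie in the triangle $v_\omega+3^{-n}\co\{(0,0),(1,0),(1,1)\}$. For fixed $n$, these triangles are pairwise disjoint.

Define $f(0)=A_o$. Put $f=A_\omega$ on the edge ending at $v_\omega$, with its starting point excluded. Put $f=A_\beta$ on $[1,2]\times\{y_\beta\}$, and $f=\{p\}$ elsewhere. For each $\omega\in\beta$, all values sufficiently near a point of $[1,2]\times\{y_\beta\}$ lie in $A_\omega$. Near any other point $y$, all values lie in $f(y)$. Thus $f\in\mathcal F_H$.

Let $M=\{2\}\times[0,2]$, so that $\inf f[M]=\inf_\beta A_\beta$. Every edge and every horizontal segment points towards $M$. Hence, for each $y$ and all small $s>0$,
\[
f(y)\subseteq\inf f[y+s(M-y)],\qquad\text{and}\qquad f(y)\subseteq\inf f[y+sM]\ \text{ if }y_1<2.
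\]
Moreover, $f$ is radially lattice l.s.c. at $M$, because $f(y)\subseteq\inf f[M]$ whenever $y_1\ge1$. Either (c), or (b) with $x=0$, now gives $A_o\subseteq\inf_\beta A_\beta$. The reverse inclusion is clear.

\smallskip
\emph{(d) implies (a).} Suppose that (a) fails. Below we construct a finitely branching tree of convex sets $W_\omega\subseteq H$, decreasing along branches, and points $z_\omega\in W_\omega$. At depth $n$, the point $z_\omega$ will be within $c2^{-n}$ of a convex combination of the points at its children, with $c$ fixed.

Iterating these combinations from $\omega$ onwards gives a Cauchy sequence in $W_\omega$. Its limit $\tilde z_\omega\in\cl W_\omega$ is exactly a convex combination of the limits at the children. For any $p\in H$, the sets
\[
A_\omega=\cl\co\bigl(\{p\}\cup\{\tilde z_{\omega'}\mid\omega'\text{ is $\omega$ or a descendant of }\omega\}\bigr)\subseteq\cl\co(\{p\}\cup W_\omega)
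\]
therefore satisfy the assumptions of (d). In each of the following two cases we arrange that $\tilde z_o\notin\inf_\beta A_\beta$.

\smallskip
\emph{Case 1: $H$ is not weakly locally bounded.} We may assume $0\in H$, and we take $p=0$. Choose $z_0^*$ such that $W_o=\{z\in H\mid1<z_0^*(z)<2\}$ contains a point $z_o$.

Suppose that $W_\omega$, at depth $n$, is convex and relatively weakly open. Every relative weak neighborhood of $z_\omega$ is unbounded, so $z_\omega$ lies in the weak closure of $\{z\in W_\omega\mid\|z\|>n+1\}$. By Mazur's theorem, it is within $2^{-n}$ of a convex combination of finitely many points $z_{\omega'}$ of this set. These are the points at the children. Put $W_{\omega'}=\{z\in W_\omega\mid z^*(z)>n+1\}$, where $\|z^*\|=1$ and $z^*(z_{\omega'})=\|z_{\omega'}\|$.

At depth $n$, the inequality $nz_0^*(z)\le2\|z\|$ holds on $[0,1]W_\omega$, and hence on $A_\omega$. Thus $z_0^*\le0$ on each $A_\beta$, whereas $z_0^*(\tilde z_o)\ge1$.

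\smallskip
\emph{Case 2: $H$ fails the RNP.} By (R1), there are $\delta>0$ and a closed bounded convex set $D\subseteq H$, with a dense sequence $(d_n)_{n\ge1}$, all of whose slices have diameter greater than $6\delta$. The sets
\[
O_n=\{z^*\mid\sigma(z^*|D\cap(d_n+\delta B))<\sigma(z^*|D)\}
\]
are open in $Z^*$. They are also dense. Indeed, given $z^*$ and $\theta>0$, choose $y\in D(z^*,\theta\delta)$ and $y^*$ of norm one with $y^*(y-d_n)>3\delta$. The value of $z^*+\theta y^*$ at $y$ exceeds its supremum on $D\cap(d_n+\delta B)$ by at least $\theta\delta$. Hence $z^*+\theta y^*\in O_n$.

At depth $n$ we choose slices $W_\omega=D(z_\omega^*,\alpha_\omega)$ and points $z_\omega\in D(z_\omega^*,2^{-n-2}\alpha_\omega)$, starting arbitrarily at the root. Given these data, call a slice \emph{suitable} if it misses $d_{n+1}+\delta B$ and $z_\omega^*$ oscillates on it by less than $\alpha_\omega/2$. For $z,z'\in D(z^*,\alpha)$ and $\theta>0$,
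\[
\theta z_\omega^*(z-z')\le\sigma(z^*+\theta z_\omega^*|D)+\sigma(z^*-\theta z_\omega^*|D)-2\sigma(z^*|D)+2\alpha.
\]
Hence $z^*\in O_{n+1}$ has a suitable slice whenever the convex function $\theta\mapsto\sigma(z^*+\theta z_\omega^*|D)$ is differentiable at $0$. Such functionals are dense in $Z^*$.

Let $N$ be the union of the sets $D(z^*,2^{-n-3}\alpha)$ for which $D(z^*,\alpha)$ is suitable. The support functions of $N$ and $D$ agree on a dense set, so $\cl\co N=D$. Choose a convex combination of points of $N$ that lies in $D(z_\omega^*,2^{-n-2}\alpha_\omega)$ and within $2^{-n}$ of $z_\omega$. The points outside $D(z_\omega^*,\alpha_\omega/2)$ have total weight at most $2^{-n-1}$. Discarding them and renormalizing moves the combination by at most $2^{-n-1}\diam D$. The remaining points and their suitable slices define the children. By the bound on the oscillation, these slices lie in $W_\omega$.

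Along each branch, $\bigcap_{\omega\in\beta}\cl W_\omega=\emptyset$, since a point of this set would have distance at least $\delta$ from every $d_n$. Take $p\in D\setminus\{\tilde z_o\}$. If $z\in A_\beta\setminus\{p\}$, then $p+\lambda_n(h_n-p)\to z$ for some $\lambda_n\in[0,1]$ and points $h_n$ in the $n$-th slice along $\beta$. As $D$ is bounded, a subsequence of $(\lambda_n)$ has a positive limit. The corresponding points $h_n$ then converge to a point of the empty intersection. Thus $A_\beta=\{p\}$ for all $\beta$, and (d) fails.
\end{proof}

The following examples explain the form of the inequality and the remaining assumptions.

\begin{example}\label{ex:all}
In all four parts $Z=\R^2$. In (b)--(d), $X=\R^2$ and $C=\{0\}$.
\begin{enumerate}[(a)]
\item \emph{The scalarized inequality is not sufficient.} Let $C=\R^2_+$ and $f(x)=C+\R_+(-|x|,1)$ for $x\in\R$. This function is lattice l.s.c. Each scalarization equals $-\infty$ on an open set and $0$ elsewhere. Hence $\varphi'_{f,z^*}(x,-x)\le0$ for all $x$ and $z^*$, so $x_0=0$ solves the strict scalarized Minty inequality of \cite{CS}. Yet $f(0)\subsetneq f(x)$ for every $x\ne0$.

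\item \emph{A closed graph cannot replace lattice lower semicontinuity in Theorem \ref{thm:set}.} Let $f(x)$ be the line spanned by $(1,x_2\max\{x_1-1,0\})$, and let $M=\{0\}\times[0,1]$. The graph of $f$ is closed, and $f$ is constant on $\{x_1\le1\}$. If $x_1>1$, then $\inf f[x+s(M-x)]=Z$ for small $s>0$. So $M$ solves \eqref{eq:MVI} and $f$ is radially lattice l.s.c. at $M$, but $M$ is not an infimizer.

\item \emph{The inf-translation does not give a sufficient condition.} Let $h(t)=\R_+(1,0)$ for $t\le1$, and let $h(t)$ be the segment from $0$ to $(1/(t-1),1)$ for $t>1$. Define
\[
f(x)=\begin{cases}h(x_1),&x_2\in\mathbb Z,\\ \R_+(-1,0),&x_2\in\mathbb Z+\frac12,\\ \{0\},&\text{otherwise.}\end{cases}
\]
This function is lattice l.s.c. For $M=\{0\}\times[0,1]$, the inf-translation $\hat f(x)=\inf f[M+x]$ equals $\R(1,0)$ if $x_1\le1$. If $x_1>1$, it equals $\{z\mid0\le z_2\le1,\ z_1\le z_2/(x_1-1)\}$. Thus $\hat f$ is constant near $0$, and $0\in\hat f'(x,-x)$ for all $x$. But $M$ is not an infimizer.

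\item \emph{Empty values cannot be allowed in Theorem \ref{thm:mvt}.} For $n\ge1$ put $t_n=1-1/n$, $b_n=(n^2,n)$ and $a_n=(0,n(n+1)/(2n+1))$. Then $b_n\in[a_n,b_{n+1}]$. Define
\[
f(t_n,0)=[a_n,b_{n+1}],\qquad f(t,0)=\{b_{n+1}\},\qquad f(t_n+r,r)=\{a_n\}
\]
for $t_n<t<t_{n+1}$ and $r>0$, and put $f=\emptyset$ elsewhere. The function is lattice l.s.c., since the second coordinates of $a_n$ and $b_n$ tend to infinity. For $M=\{2\}\times[0,2]$ we have $0\in f'(y,M)$ everywhere. But $\inf f[M]\subseteq\{0\}\times\R$ does not contain $b_1\in f(0)$.
\end{enumerate}
\end{example}

\begin{remark}
Under the assumptions of Theorem \ref{thm:set}, the relations obtained are
\[
\eqref{eq:MVI}\quad\Longleftrightarrow\quad\eqref{eq:decr}\quad
\begin{array}{c}
\xrightarrow{\ \text{radially lattice l.s.c. at }M\ }\\
\xleftarrow[\ \text{quasiconvex scalarizations}\ ]{}
\end{array}
\quad M\text{ is an infimizer}.
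\]
\end{remark}

\section{Application to vector optimization}

Let $S\subseteq X$ be convex and $\psi:S\to Z$. Its epigraphical extension $\psi^C$ equals $\psi(x)+C$ on $S$ and $\emptyset$ elsewhere. For such functions, in contrast with Example \ref{ex:all}(a), the Minty inequality can be written in scalar terms.

\begin{lemma}\label{lem:vec}
Let $f=\psi^C$ and $\emptyset\ne M\subseteq S$. Then $M$ solves \eqref{eq:MVI} if and only if, for all $x\in S$ and $z^*\in C^-\setminus\{0\}$,
\begin{equation}\label{eq:vec}
\liminf_{s\downarrow0}\ \inf_{m\in M}\frac{-z^*\bigl(\psi(x+s(m-x))-\psi(x)\bigr)}{s}\le0.
\end{equation}
\end{lemma}

\begin{proof}
For $A\in\G$ and $x\in S$ we have $A\idif f(x)=A-\psi(x)$. Hence $0\in f'(x,M-x)$ means that, for every $\delta>0$, the origin belongs to
\[
\cl\co\Bigl(\Bigl\{\tfrac1s\bigl(\psi(x+s(m-x))-\psi(x)\bigr)\Bigm|0<s<\min\{\delta,1\},\ m\in M\Bigr\}+C\Bigr).
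\]
By separation, this is equivalent to \eqref{eq:vec}.
\end{proof}

This gives a first-order criterion for the domination property. It assumes neither convexity of $\psi$ nor semicontinuity of its scalarizations.

\begin{corollary}
Let $Z$ have the RNP, and suppose that some $z_0^*\in Z^*$ satisfies $\|c\|\le z_0^*(c)$ on $C$. Let $\psi^C$ be lattice l.s.c. on $S$, with $\psi[S]\subseteq RB+C$ for some $R>0$. If a nonempty compact convex set $M\subseteq S$ satisfies \eqref{eq:vec}, then
\[
\psi[S]\subseteq\cl\co(\psi[M]+C).
\]
\end{corollary}

\begin{proof}
On $\cl(RB+C)$ we have $\|z\|\le R(1+\|z_0^*\|)+z_0^*(z)$. This set is therefore admissible and contains no line. Apply Lemma \ref{lem:vec} and Theorem \ref{thm:set}(b).
\end{proof}

The corollary covers, for instance, $Z=\ell^1$ with its natural cone. If the ordering cone depends on the point, Example \ref{ex:all}(a) shows that the scalarized inequality is not sufficient. The set-valued one still is.

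\begin{corollary}
Let $Z=\R^n$, $C=\{0\}$ and $x_0\in S$, and let $\psi$ be continuous. Let $D(x)$, $x\in S$, be pointed closed convex cones, and assume that the graph of $D$ is closed in $S\times Z$. Put $f(x)=\psi(x)+D(x)$ on $S$ and $f(x)=\emptyset$ elsewhere. If $\{x_0\}$ solves \eqref{eq:MVI}, then
\[
\forall x\in S:\quad\psi(x)\in\psi(x_0)+D(x_0)\quad\text{and}\quad D(x)\subseteq D(x_0).
\]
\end{corollary}

\begin{proof}
Let $x\in S$, and let $z^*$ be negative on $D(x)\setminus\{0\}$. By closedness of the graph and compactness of the unit sphere, $z^*\le0$ on $D(y)$ for $y$ near $x$. By continuity of $\psi$, it follows that $z^*\le z^*(\psi(x))$ on $\bigcap_U\inf f[U]$, where $U$ runs through the neighborhoods of $x$. These inequalities describe $f(x)$, so $f$ is lattice l.s.c. on $S$.

In particular, $f$ is radially lattice l.s.c. at $\{x_0\}$. Theorem \ref{thm:set}(b) gives $f(x)\subseteq f(x_0)$, which is the assertion.
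\end{proof}

\section{Conclusion}

The lattice derivative satisfies a mean value theorem for lattice lower semicontinuous functions with nonempty values. Its range of validity is determined by two properties of the set containing the values: weak local boundedness and the Radon--Nikod\'ym property. Both are automatic in finite dimensions. There, the sufficient Minty condition of \cite{CS} for one-point infimizers holds with convexity replaced by lattice lower semicontinuity along segments.

Our results concern attainment of the infimum and do not address minimality, the second requirement in the solution concept of \cite{HL}. We also leave open the case of noncompact sets $M$, and the analogue of Theorem \ref{thm:char} for a prescribed cone $C\neq\{0\}$.

\end{document}
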